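# A Typical-Set Barrier for Gaussian Proposals in Metropolis–Hastings Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

The Metropolis-adjusted Langevin algorithm (MALA) needs $\tilde\Theta(\sqrt d)$ iterations to sample a well-conditioned log-concave target from a warm start. Many samplers try to do better by choosing the mean and covariance of a Gaussian proposal more carefully. We prove that, in the worst case, no such choice improves the exponent. There is a single target with condition number at most 2 on which every Metropolis–Hastings chain with proposals $\mathcal N(m(x),\Sigma(x))$ needs $\tilde\Omega(\sqrt d)$ iterations. The functions $m$ and $\Sigma$ need only be measurable and may be chosen with full knowledge of the target. The bound extends to log-concave proposal families and well-conditioned normalizing flows with polynomially many parameters. With $k$ derivatives of the potential controlled in Frobenius norm, we obtain $\tilde\Omega(d^{1/k})$, which separates Hamiltonian Monte Carlo from all Gaussian-proposal chains. For smooth product targets, we also show that the $d^{1/5}$ scaling of fast MALA is optimal among coordinatewise Gaussian proposals with small steps.

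## 1 Introduction

A Metropolis–Hastings chain draws a candidate from a proposal distribution and accepts it with a probability that enforces reversibility. The most common proposals are Gaussian:
$$Y=m(x)+\Sigma(x)^{1/2}Z,\qquad Z\sim\mathcal N(0,I_d).\tag{1}$$
This form covers random walk Metropolis, MALA, preconditioned Crank–Nicolson (Cotter et al., 2013), manifold MALA (Girolami & Calderhead, 2011), and proposals whose mean and covariance are learned.

Durmus et al. (2017) asked whether MALA can be improved by putting more information about the target into the proposal. For smooth product targets they answered positively: higher derivatives in $m$ and $\Sigma$ reduce the cost from $d^{1/3}$ to $d^{1/5}$ iterations. Over all well-conditioned log-concave targets, the cost of MALA is $\tilde\Theta(\sqrt d)$ (Chewi et al., 2021; Wu et al., 2022), and Chewi et al. left sharp bounds for other samplers open. To our knowledge, it was not known whether some choice in (1) beats $\sqrt d$, or even mixes in polylogarithmic time. The lower bounds for MALA compute its acceptance probability, which cannot be done when $m$ and $\Sigma$ are arbitrary.

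In this work, we show that MALA has the optimal dimension dependence among all chains of the form (1). We construct a target whose typical set is so irregular that every Gaussian either nearly misses it or has little spread on it. Reversibility then forces slow mixing, even if the chain makes long jumps. The target is fixed before $m$ and $\Sigma$ are chosen, so computation and training do not help.

We then return to smooth product targets, where a second obstruction appears. A proposal is accepted often only if its time reversal is nearly Gaussian too. For coordinatewise proposals with small steps, this limits the scaling to $d^{1/3}$ when the variance is constant and to $d^{1/5}$ in general.

## 2 Related Work

**Lower Bounds for Metropolized Samplers.** Chewi et al. (2021), Lee et al. (2021) and Wu et al. (2022) prove lower bounds for MALA using Gaussians perturbed by coordinatewise cosines. Lee et al. also treat Hamiltonian Monte Carlo (HMC). These are the closest results to ours, and we borrow their use of an oscillating perturbation. Each concerns a specified proposal. Tang & Yang (2022) prove a $\tilde\Omega(d^{1/3})$ bound for preconditioned MALA.

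**Upper Bounds.** From a warm start, MALA mixes in $\tilde O(\kappa\sqrt d)$ iterations at condition number $\kappa$ (Wu et al., 2022). If the Hessian is Lipschitz in Frobenius norm, Metropolized HMC uses $\tilde O(\kappa d^{1/4})$ gradient evaluations (Chen et al., 2023). Unrestricted algorithms reach constant accuracy at condition number 2 with $d^{o(1)}$ queries (OpenAI, 2026), so our bound cannot follow from oracle complexity.

**Optimal Scaling.** The exponents $1/3$ and $1/5$ are due to Roberts & Rosenthal (1998) and Durmus et al. (2017). Dobson et al. (2026) derive scalings for proposals built from Hamiltonian dynamics, which are in general not Gaussian. Our analysis of product targets uses a quantitative form of a classical fact: a bivariate density with Gaussian conditionals in both directions has a biquadratic logarithm (Bhattacharyya, 1943; Gelman & Meng, 1991).

**Random Constructions.** Our target uses random Fourier features (Rahimi & Recht, 2007). Its typical set is found by the moment calculation familiar from the random energy model (Derrida, 1981). Koehler et al. (2021) use parameter counting to limit what normalizing flows can represent.

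## 3 Problem Setup and Preliminaries

**Symbols and notations.** Let $\gamma=\mathcal N(0,I_d)$, and let $B(r)$ be the closed centered ball of radius $r$. We write $W_1$ for the Wasserstein distance and $\|\cdot\|_F$ for the Frobenius norm of a tensor. The tensor $\nabla^jH(x)[u]$ is $\nabla^jH(x)$ with one index contracted against $u$. A law $\mu_0$ is $w$-warm if $\mu_0\le w\pi$. The positive constants $c,C$ may change between lines and never depend on $d$. A tilde hides powers of $\log d$.

### 3.1 Chains and Targets

**Definition 1.** Let $\mathcal Q$ be a family of laws on $\mathbb R^d$. A Markov kernel $P$ is a *$\mathcal Q$-chain* for $\pi$ if it is $\pi$-reversible and there is a Markov kernel $x\mapsto q_x\in\mathcal Q$ such that
$$P(x,A)\le q_x(A)\quad\text{for all }x\text{ and all Borel sets }A\not\ni x .$$

This includes Metropolis–Hastings, its lazy versions, and every other reversible acceptance rule. The spectral gap is
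$$\operatorname{gap}(P)=\inf_f\frac{\langle f,(I-P)f\rangle_\pi}{\operatorname{Var}_\pi f}.$$

For $k\ge2$, let $\mathcal V_k$ be the class of targets $\pi\propto e^{-V}$ with $V(x)=|x|^2/2-H(x)$ and
$$\|\nabla^jH(x)[u]\|_F\le\tfrac13\qquad\text{for all }x,\ |u|=1,\ 2\le j\le k .$$
Targets in $\mathcal V_2$ satisfy $\frac23I\preceq\nabla^2V\preceq\frac43I$. Targets in $\mathcal V_3$ are also strongly Hessian Lipschitz in the sense of Chen et al. (2023). For product targets, the definition bounds derivatives $2$ through $k$ of each one-dimensional perturbation.

### 3.2 Log-Concavity, Concentration, and Restricted Variance

A law $\nu$ is *log-concave* if $\nu(E)\ge\nu(A)^\theta\nu(B)^{1-\theta}$ for all $\theta\in(0,1)$ and Borel sets with $E\supseteq\theta A+(1-\theta)B$. Singular Gaussians are included. We use three known facts.

**Fact 1** (Borell, 1975; Lovász & Vempala, 2007). *Products and affine images of log-concave laws are log-concave. A log-concave law on $\mathbb R$ with variance $\lambda>0$ has a log-concave density bounded by $\lambda^{-1/2}$.*

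**Fact 2** (Klartag, 2023, with Gromov & Milman, 1983). *If $U$ is isotropic and log-concave in dimension at most $d$, where $d\geq2$, and $f$ is 1-Lipschitz, then $\Pr(|f(U)-\mathbb Ef(U)|\ge t)\le Ce^{-ct/\sqrt{\log d}}$.*

**Fact 3** (see Wainwright, 2019, Chapter 2). *If $g$ is a standard Gaussian vector and $f$ is $L$-Lipschitz, then $\Pr(f(g)\ge\mathbb Ef(g)+t)\le e^{-t^2/(2L^2)}$. Also, $\gamma(||x|^2-d|\ge t)\le2e^{-t^2/(8d)}$ for $0<t<d$.*

**Definition 2.** The *restricted variance* of a law $\nu$ on a bounded Borel set $T$ is
$$\operatorname{Var}_T(\nu)=\min_{a\in\mathbb R^d}\int_T|y-a|^2\,\nu(dy).$$

We do not divide by $\nu(T)$. The restricted variance is therefore small both when $\nu$ rarely hits $T$ and when its hits lie close together.

## 4 Lower Bounds with the Restricted-Variance Criterion

We first give a criterion for slow mixing and state the main theorem. Section 4.2 describes the target to which the criterion applies.

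### 4.1 The Criterion and the Main Theorem

Suppose that accepted moves from $x$ land near a point $a(x)$. Since $a(x)$ may be far from $x$, the chain need not take short steps. However, an accepted move $x\to y$ has $y\approx a(x)$ and, by reversibility, $x\approx a(y)$. The unordered pair $\{x,a(x)\}$ therefore moves slowly.

**Proposition 3.** *Let $\varepsilon\in(0,1)$, $d\ge8/\varepsilon$, $D\ge1$ and $\pi\in\mathcal V_2$. Suppose that $T\subseteq B(2\sqrt d)$ satisfies $\pi(T^c)\le1/d$ and $\operatorname{Var}_T(\nu)\le D$ for all $\nu\in\mathcal Q$. Then every $\mathcal Q$-chain $P$ has $\operatorname{gap}(P)\le CD/d$, with $C$ absolute. Moreover, for some $w$ depending only on $\varepsilon$, there is a $w$-warm law $\mu_0$ with*
$$\|\mu_0P^n-\pi\|_{TV}\ge1-\varepsilon\qquad\text{for all }n\le\frac{\varepsilon d}{24wD}.$$

The proof is in Appendix B. We apply the criterion to the following families.

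**Assumption 1** (Proposal family). There are $K\ge1$ and an integer $p\ge1$ with the following properties.

1. Every $\nu\in\mathcal Q$ is log-concave or *$K$-round*. The latter means that $\nu$ is the law of $\Psi(Z)$, where $Z\sim\gamma$ and, for some $s>0$,
$$s|z-z'|\le|\Psi(z)-\Psi(z')|\le Ks|z-z'|\quad\text{for all }z,z'.$$
2. The set $\{\nu\in\mathcal Q:\int|y|^2d\nu\le d^9\}$ is covered by at most $\exp(d^p)$ sets of $W_1$-diameter at most $d^{-2}$.

For large $d$, the family of all Gaussians qualifies with $K=1$ and $p=3$. The assumption restricts the available laws and places no restriction on the rule $x\mapsto q_x$. Appendix A gives other examples and shows that neither part can be removed.

**Theorem 1.** *Fix integers $k\ge2$ and $p\ge1$, and let $\varepsilon\in(0,1)$. For every $d\ge d_0(k,p,\varepsilon)$ and every $\mathcal Q$ satisfying Assumption 1, there is a target $\pi\in\mathcal V_k$ such that every $\mathcal Q$-chain $P$ for $\pi$ has the following properties.*

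1. *Its spectral gap satisfies*
$$\operatorname{gap}(P)\le CK^2d^{-1/k}\log^7d .$$
2. *There is a $w(\varepsilon)$-warm law $\mu_0$ such that*
$$\|\mu_0P^n-\pi\|_{TV}\ge1-\varepsilon\qquad\text{for all }n\le\frac{c(\varepsilon)\,d^{1/k}}{K^2\log^7d}.$$

*The perturbation $H$ is a sum of polynomially many sinusoids, and $\nabla^2V$ is 1-Lipschitz in operator norm.*

The proof is in Appendices C and D. The first case below combines it with the MALA bound of Wu et al. (2022), and the second with Corollary 1 of Chen et al. (2023).

**Corollary 4.** *Consider mixing to total variation $1/4$ from the worst $w$-warm start, where $w$ is a sufficiently large constant. Allow $m$ and $\Sigma$ in (1) to depend arbitrarily on the target.*

1. *The minimax number of iterations over $\mathcal V_2$ is $\tilde\Theta(\sqrt d)$, and MALA attains it.*
2. *The minimax number of iterations over $\mathcal V_3$ is $\tilde\Omega(d^{1/3})$, whereas Metropolized HMC needs only $\tilde O(d^{1/4})$ gradient evaluations in total.*

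### 4.2 The Hard Target

Set
$$\beta^2=64\log d,\quad \ell^2=d^{1-1/k}\log^2d,\quad \eta=d^{-p-5},\quad M=d^{2p+12},\quad \Delta=4\sqrt{d\log d}.$$
Take frequencies $\xi_1,\dots,\xi_M$ resembling a sample from $\gamma$, as specified in Lemma 8. With independent standard Gaussian coefficients $g_i,g_i'$, define
$$H(x)=\frac{\beta}{\sqrt M}\sum_{i=1}^M\Big(g_i\cos\frac{\langle\xi_i,x\rangle}{\ell}+g_i'\sin\frac{\langle\xi_i,x\rangle}{\ell}\Big).\tag{2}$$
The covariance of $H$ is $\beta^2R_M(x-y)$, where
$$R_M(z)=\frac1M\sum_i\cos\frac{\langle\xi_i,z\rangle}{\ell}\quad\text{approximates}\quad R(z)=e^{-|z|^2/(2\ell^2)}.$$
The target $\pi\propto e^H\gamma$ concentrates on
$$T=S\cap\{H\ge\beta^2/2\},\qquad S=\{x:d-\Delta<|x|^2\le d+\Delta\}.\tag{3}$$

Call a law $\nu$ *wide* if $\iint R(y-y')\,\nu(dy)\nu(dy')\le\eta$. A wide law averages over many nearly independent values of $H$. It therefore rarely hits $T$, even after its parameters have been optimized.

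A log-concave law that is not wide has total variance $\tilde O(\ell^2)$ outside a subspace of polylogarithmic dimension. Inside that subspace, the curvature of $S$ limits its restricted variance to $\tilde O(\sqrt d)$. Thus Proposition 3 applies with $D=\tilde O(\ell^2)$.

## 5 Case Study: Optimal Scaling on Smooth Product Targets

The target of Theorem 1 changes with the dimension. We now consider the classical setting $\pi=\rho^{\otimes d}$, where $\rho=e^{-v}$ is a fixed density and $v\in C^5(\mathbb R)$. The Metropolis–Hastings proposal is
$$Y_i=m_i(x_i)+\sigma_i(x_i)Z_i,\qquad i=1,\dots,d,$$
with Borel functions $m_i$ and $\sigma_i>0$ that may depend on $d$ and $v$.

Durmus et al. (2017) expand the log acceptance ratio in powers of $\sqrt h$, where $h$ is the step size. Cancelling the first $n$ terms gives the exponent $1/(n+1)$, and their fast MALA cancels four. We show that no choice of mean and variance goes further.

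**Assumption 2** (Step size $h$). There are a fixed compact interval $I$ with nonempty interior and a constant $\Lambda\ge1$ such that, for all $i$ and all $x\in I$,
$$|m_i(x)-x|\le\Lambda\sqrt h,\qquad \Lambda^{-1}\sqrt h\le\sigma_i(x)\le\Lambda\sqrt h .$$

**Theorem 2.** *Under Assumption 2, let $j=5$. If each $\sigma_i$ is constant on $I$, one may instead take $j=3$. Suppose that $v^{(j)}$ does not vanish identically on $I$. There are $c,C,h_0>0$, depending only on $v,I,\Lambda$, such that for all $h\le h_0$ and $d\ge2$:*

1. *The stationary acceptance rate is at most $\exp(-cdh^j)$.*
2. *The spectral gap is at most $Cd^{-1/j}$.*

The proof is in Appendix E. A nonvanishing acceptance rate thus requires $h=O(d^{-1/j})$. Under the regularity assumptions of Roberts & Rosenthal (1998) and Durmus et al. (2017), MALA and fast MALA attain these step sizes.

For intuition, the law of $Y_i$ given $X_i$ is symmetric. With constant variance, the law of $X_i$ given $Y_i$ inherits a skewness of order $h^{3/2}$ from $v'''$. A state-dependent variance can cancel this term. A symmetric joint density with Gaussian conditionals, however, has only enough parameters to match $v$ locally to fourth order.

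**Example 5.** The restriction $h\le h_0$ is needed. The symmetric density proportional to $e^{-(x^2+y^2+x^2y^2)/2}$ has marginal $\rho(x)\propto e^{-x^2/2}(1+x^2)^{-1/2}$ and conditional law $\mathcal N(0,1/(1+x^2))$. For this $\rho$, that proposal is always accepted in every dimension.

## 6 Conclusion

We determined the minimax dimension dependence of Metropolis–Hastings with Gaussian proposals on well-conditioned targets: it is $\tilde\Theta(\sqrt d)$. A faster sampler must give up reversibility or use proposals outside Assumption 1, as HMC does by evaluating the target after drawing its noise. On smooth product targets, $d^{1/5}$ is the limit for coordinatewise Gaussian proposals with small steps. We do not prove matching upper bounds on $\mathcal V_k$ for $k\ge3$, and we do not determine the optimal dependence on a growing condition number.

## A Discussion on Assumption 1

**Affine families.** Fix an isotropic log-concave vector $N\in\mathbb R^d$ and consider the laws of $m+AN$. These include all Gaussians, or all uniform laws on ellipsoids, according to the choice of $N$. The second moment is $|m|^2+\|A\|_F^2$, and $W_1$ is at most the Euclidean distance between the parameters. A cover with $(Cd^7)^{d^2+d}$ sets therefore suffices, so $p=3$ for large $d$.

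**Normalizing flows.** Consider $K$-round laws with $n\ge d$ real parameters in a ball of radius $e^n$. If the law is $e^n$-Lipschitz in the parameters with respect to $W_1$, a cover with $e^{Cn^2}$ sets suffices. Assumption 1 then holds whenever $n$ is polynomial in $d$.

**Both parts are needed.** Without part 2, the log-concave proposal $q_x=\pi$ mixes in one step. For part 1, consider the walk on the two-dimensional torus that moves from $(a,b)$ to one of $(a\pm b,b)$ and $(a,b\pm a)$. It has a positive spectral gap (Gabber & Galil, 1981). Transporting it to $(\mathbb R^d,\pi)$ by a measure isomorphism gives a reversible chain with the same gap. Its proposals are uniform on four points, and this family satisfies part 2.

## B Proof of Proposition 3

Let $a(x)$ be the mean of $q_x$ conditioned on $T$, with $a(x)=0$ if $q_x(T)=0$. This function is measurable and satisfies
$$|a(x)|\le2\sqrt d,\qquad \int_T|y-a(x)|^2q_x(dy)\le D\qquad(x\in T).\tag{4}$$
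Put $L=10/\sqrt\varepsilon$ and
$$f_i(x)=\min\big\{1,\ (\max\{|x_i|,|a_i(x)|\}-L)_+\big\}.$$
We have $|f_i(x)-f_i(y)|\le\max\{|x_i-a_i(y)|,|y_i-a_i(x)|\}$, and hence
$$\sum_i(f_i(x)-f_i(y))^2\le|x-a(y)|^2+|y-a(x)|^2 .$$

Let $(X_n)$ be the stationary chain. Off the diagonal, the law of $(X_0,X_1)$ is symmetric and dominated by $\pi(dx)q_x(dy)$. Splitting according to whether both points lie in $T$ gives
$$\sum_i\mathbb E(f_i(X_1)-f_i(X_0))^2\le2D+2d\,\pi(T^c)\le4D .$$
Also $\sum_i\int_T(x_i^2+a_i(x)^2)\,d\pi\le8d$. By Markov's inequality over the index, some $i$ satisfies, with $f=f_i$,
$$\mathbb E(f(X_1)-f(X_0))^2\le\frac{12D}d,\qquad\int_T(x_i^2+a_i(x)^2)\,d\pi\le24 .\tag{5}$$
In particular, $\pi(f>0)\le24/L^2+1/d\le\varepsilon/2$ and $\pi(|x_i|\le10)\ge1/2$.

We next bound the mass of $A=\{|x_i|\ge L+1\}$, on which $f=1$. The marginal density $\rho_i$ is positive and log-concave. It attains its maximum at some $t_0$, and $\rho_i(t_0)\ge1/40$.

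Since $\partial_i^2V\le2$, Hölder's inequality shows that $\log\rho_i(t)+(t-t_0)^2$ is convex. This function is at most $\log\rho_i(t_0)+(t-t_0)^2$, with equality at $t_0$, so it is minimized at $t_0$. Thus $\rho_i(t)\ge e^{-(t-t_0)^2}/40$. Integrate over the points at distance between $L+1$ and $L+2$ from $t_0$, on the side away from the origin. This gives
$$\pi(A)\ge1/w,\qquad w=40e^{(L+2)^2}.$$

The law $\mu_0=\pi(\cdot\mid A)$ is $w$-warm. Since $1-\lambda^n\le n(1-\lambda)$ on $[-1,1]$, the spectral theorem and (5) yield
$$\mu_0P^n(f=0)\le w\,\mathbb E(f(X_n)-f(X_0))^2\le12wnD/d .$$
For the stated $n$, this is at most $\varepsilon/2$. The event $\{f>0\}$ then proves the total variation bound.

For the gap, run the argument with $\varepsilon=1/2$. Then $\operatorname{Var}_\pi f\ge\pi(f=1)\pi(f=0)\ge3/(4w)$, and (5) gives $\operatorname{gap}(P)\le8wD/d$. ∎

## C Proofs of Supporting Lemmas

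In Appendices C and D, $d$ is sufficiently large in terms of $k$ and $p$, and constants may depend on these integers. The first two lemmas do not involve $H$.

**Lemma 6** (Curvature of the shell). *For every log-concave $\nu$ and unit vector $u$, there is $t\in\mathbb R$ with*
$$\int_S(\langle y,u\rangle-t)^2\,\nu(dy)\le C\Delta\log^2d .$$

*Proof.* Assume $\nu(S)>0$, and let $t$ be a median of $\langle y,u\rangle$ under $\nu(\cdot\mid S)$. The function $F(r)=\nu(|y|^2\le r)$ is log-concave because $|y|^2$ is convex.

Fix $s\ge\sqrt{8\Delta}$ and set
$$A=S\cap\{\langle y,u\rangle\ge t+s\},\qquad A'=S\cap\{\langle y,u\rangle\le t\}.$$
Then $\nu(A')\ge\nu(A)$. For $y\in A$ and $y'\in A'$,
$$\Big|\frac{y+y'}2\Big|^2=\frac{|y|^2+|y'|^2}2-\frac{|y-y'|^2}4\le d+\Delta-\frac{s^2}4 .$$
Log-concavity gives $F(d+\Delta-s^2/4)\ge\nu(A)$. If $\nu(A)>1/d$, then $F\le1$ and the concavity of $\log F$ imply
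$$\nu(A)\le F(d+\Delta)-F(d-\Delta)\le\log\frac{F(d+\Delta)}{F(d-\Delta)}\le\frac{8\Delta}{s^2}\log\frac{F(d+\Delta)}{F(d+\Delta-s^2/4)}\le\frac{8\Delta\log d}{s^2}.$$
The other tail is handled in the same way, so
$$\nu\big(S\cap\{|\langle y,u\rangle-t|\ge s\}\big)\le\frac2d+\frac{16\Delta\log d}{s^2}.$$
Integrate against $2s\,ds$ over $\sqrt{8\Delta}\le s\le4\sqrt d$. Smaller $s$ contribute at most $8\Delta$, and larger $s$ contribute nothing. ∎

**Lemma 7** (Laws that are not wide). *If $\nu$ is log-concave or $K$-round and is not wide, then $\operatorname{Var}_S(\nu)\le K^2d^{1-1/k}\log^7d$.*

*Proof.* Let $Y,Y'$ be independent with law $\nu$, and put $\tau_0=\ell^2\log^2d$. If $|z|^2>\tau_0/2$, then $R(z)\le e^{-(\log^2d)/4}\le\eta/2$. Since $\nu$ is not wide,
$$\Pr(|Y-Y'|^2\le\tau_0/2)>\eta/2 .\tag{6}$$

Suppose first that $\nu$ is $K$-round. If $s^2d\ge\tau_0$, the probability in (6) is at most $\Pr(|Z-Z'|^2\le d/2)\le e^{-cd}$, a contradiction. Hence $s^2d<\tau_0$, and
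$$\operatorname{Var}_S(\nu)\le\mathbb E|\Psi(Z)-\Psi(0)|^2\le K^2\tau_0 .$$

Now suppose that $\nu$ is log-concave. Let $\lambda_1\ge\dots\ge\lambda_d$ be its covariance eigenvalues, with orthonormal eigenvectors $u_i$. Put $r=\lceil\log^4d\rceil$ and $\tau=\sum_{i>r}\lambda_i$. We claim that $\tau<\tau_0$.

Assume otherwise. The variables $U_i=\langle Y-Y',u_i\rangle/\sqrt{2\lambda_i}$, taken over $\lambda_i>0$, form an isotropic log-concave vector. Define
$$N=\Big(\sum_i\min\{\lambda_i,\lambda_{r+1}\}U_i^2\Big)^{1/2},\qquad b=\mathbb EN^2=\tau+r\lambda_{r+1}\ge\tau_0 .$$
Then $|Y-Y'|^2\ge2N^2$, and $N$ is a $\sqrt{b/r}$-Lipschitz function of $U$. Fact 2 gives $\operatorname{Var}N\le Cb\log d/r$, so $\mathbb EN\ge\frac34\sqrt b$. A second application gives
$$\Pr(|Y-Y'|^2\le\tau_0/2)\le\Pr(N\le\sqrt b/2)\le Ce^{-c\log^{3/2}d}.$$
This contradicts (6) and proves the claim.

Apply Lemma 6 in the directions $u_1,\dots,u_r$, and center the remaining directions at their means. We obtain
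$$\operatorname{Var}_S(\nu)\le Cr\Delta\log^2d+\tau_0\le C\sqrt d\log^{13/2}d+d^{1-1/k}\log^4d\le d^{1-1/k}\log^7d .\qquad∎$$

**Lemma 8** (Frequencies). *There are $\xi_1,\dots,\xi_M\in M^{-1}\mathbb Z^d$ such that*
$$\max_i|\xi_i|^2\le2d,\qquad\sup_{|u|=1}\frac1M\sum_i\langle\xi_i,u\rangle^6\le16,\qquad\sup_{|z|\le6\sqrt d}|R_M(z)-R(z)|\le\eta .$$

*Proof.* First draw the $\xi_i$ independently from $\gamma$. Each of the following holds with probability $1-o(1)$.

- By Fact 3, $\max_i|\xi_i|^2\le3d/2$.
- The sixth moments are uniformly at most $15.5$, because $\mathbb E\|M^{-1}\sum_i\xi_i^{\otimes6}-\mathbb E\xi_1^{\otimes6}\|_F^2\le Cd^6/M$.
- On an $\eta/(16\sqrt d)$-net of $B(6\sqrt d)$ with $e^{Cd\log d}$ points, $|R_M-R|\le\eta/4$. Indeed, Hoeffding's inequality bounds the failure probability at each point by $2e^{-M\eta^2/32}=2e^{-d^2/32}$.

On these events, $R_M$ and $R$ are $\sqrt{2d}$-Lipschitz, so $|R_M-R|\le\eta/2$ on the whole ball. Round each $\xi_i$ to the grid. This moves it by at most $\sqrt d/M$, changes the sixth moments by at most $Cd^3/M$, and changes $R_M$ on the ball by at most $6d/M\le\eta/2$. ∎

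Fix these frequencies. The remaining probabilities refer to the coefficients $g=(g_i,g_i')_{i\le M}$ in (2).

**Lemma 9** (Smoothness). *With probability $1-o(1)$, for all $x$, all unit vectors $u$ and all $2\le j\le k$,*
$$\|\nabla^jH(x)[u]\|_F\le\frac C{\log d},\qquad|\nabla H(x)|\le Cd^{1/4},\qquad\|\nabla^3H(x)\|_{op}\le Cd^{-1/4}.$$

*Proof.* For fixed $x$ and $j$,
$$\nabla^jH(x)=\beta\ell^{-j}\Gamma,\qquad\Gamma=M^{-1/2}\sum_i\zeta_i\,\xi_i^{\otimes j},$$
where the $\zeta_i$ are independent standard Gaussians. By Lemma 8, the empirical second and fourth moments of $\langle\xi_i,u\rangle$ are at most $3$ and $7$. Hence $\mathbb E\|\Gamma[u]\|_F^2\le3(2d)^{j-1}$.

For $j\ge2$, let $A$ be a tensor of order $j-1$ with $\|A\|_F=1$. View it as a list of vectors $a_\alpha\in\mathbb R^d$ indexed by $\alpha\in[d]^{j-2}$. Two applications of Cauchy–Schwarz give
$$\operatorname{Var}\langle A,\Gamma[u]\rangle\le(2d)^{j-2}\sum_\alpha\frac1M\sum_i\langle\xi_i,u\rangle^2\langle\xi_i,a_\alpha\rangle^2\le7(2d)^{j-2}.$$
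So $\|\Gamma[u]\|_F$ is a $Cd^{(j-2)/2}$-Lipschitz function of $\zeta$. By Fact 3, with probability at least $1-e^{-t^2/2}$,
$$\|\Gamma[u]\|_F\le Cd^{(j-2)/2}(\sqrt d+t).$$
For $j\in\{1,3\}$, the scalar $\Gamma[u,\dots,u]$ is Gaussian with variance at most $16$. Its absolute value exceeds $4t$ with probability at most $2e^{-t^2/2}$.

The function $H$ has period $2\pi\ell M$ in each coordinate. With probability $1-o(1)$, all coefficients are at most $d$ in absolute value, and the quantities above are then $d^C$-Lipschitz in $(x,u)$. A union bound over a net of $e^{Cd\log d}$ pairs, with $t=C\sqrt{d\log d}$, gives uniformly
$$\|\nabla^jH(x)[u]\|_F\le Cd^{(j-1)/2}\ell^{-j}\log d=Cd^{(j/k-1)/2}\log^{1-j}d\qquad(2\le j\le k),$$
$$|\nabla^jH(x)[u,\dots,u]|\le C\sqrt d\,\ell^{-j}\log d\qquad(j=1,3).$$
Now use $\ell\ge d^{1/4}\log d$, and polarization for $j=3$. ∎

**Lemma 10** (The typical set). *With probability $1-o(1)$, the set $T$ in (3) satisfies $\pi(T^c)\le1/d$.*

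*Proof.* Put $G=e^{H-\beta^2/2}$. For every $x$, we have $\mathbb EG(x)=1$ and
$$\mathbb E\big[G(x)\mathbf 1\{H(x)<\beta^2/2\}\big]=\Pr\big(\mathcal N(\beta^2,\beta^2)<\beta^2/2\big)\le d^{-8}.$$
Fact 3 gives $\gamma(S^c)\le2d^{-2}$. By Markov's inequality, $\int_{T^c}G\,d\gamma\le1/(2d)$ with probability at least $1-6/d$.

It remains to bound the normalizing constant from below. The variable $\int_{B(2\sqrt d)}G\,d\gamma$ has mean $1-o(1)$. For $x,y$ in this ball with $|x-y|^2\ge d$, Lemma 8 gives $R_M(x-y)\le2\eta$. The remaining pairs have $\gamma\otimes\gamma$-measure at most $e^{-cd}$. The variance is therefore
$$\iint_{B(2\sqrt d)^2}\big(e^{\beta^2R_M(x-y)}-1\big)\,d\gamma\,d\gamma\le e^{2\beta^2\eta}-1+e^{\beta^2-cd}=o(1).$$
Thus $\int G\,d\gamma\ge1/2$ with probability $1-o(1)$. ∎

**Lemma 11** (Wide laws). *With probability $1-o(1)$, every wide $\nu\in\mathcal Q$ with second moment at most $d^9$ satisfies $\nu(T)\le1/d$.*

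*Proof.* Choose a 1-Lipschitz function $\chi:\mathbb R^d\to[0,1]$ equal to $1$ on $B(2\sqrt d)$ and to $0$ outside $B(3\sqrt d)$. Choose a smooth $\phi:\mathbb R\to[0,1]$ with $|\phi'|\le1$, equal to $0$ below $\beta^2/4$ and to $1$ above $\beta^2/2$. Then $\psi(y)=\chi(y)\phi(H(y))$ dominates $\mathbf 1_T$.

For a fixed wide $\nu$, put $F_\nu(g)=\int\psi\,d\nu$. We have $\mathbb EF_\nu\le e^{-\beta^2/32}=d^{-2}$. By Lemma 8,
$$|\nabla_gF_\nu|^2=\beta^2\iint\chi(y)\chi(y')\phi'(H(y))\phi'(H(y'))R_M(y-y')\,d\nu\,d\nu\le2\beta^2\eta .$$
Fact 3 gives
$$\Pr\big(F_\nu>d^{-2}+d^{-3/2}\big)\le\exp\Big(-\frac{d^{p+2}}{256\log d}\Big).$$

Choose one wide law from each set of the cover in Assumption 1 that contains one. These choices do not depend on $g$, so a union bound controls them all with probability $1-o(1)$. On the event of Lemma 9, $\psi$ is $\sqrt d$-Lipschitz. Every law in the statement therefore satisfies
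$$\nu(T)\le d^{-2}+d^{-3/2}+\sqrt d\cdot d^{-2}\le1/d .\qquad∎$$

## D Proof of Theorem 1

Fix coefficients for which Lemmas 9–11 all hold. Then $\pi\in\mathcal V_k$, its Hessian is 1-Lipschitz in operator norm, and $\pi(T^c)\le1/d$. By Proposition 3, it suffices to prove
$$\operatorname{Var}_T(\nu)\le D:=K^2d^{1-1/k}\log^7d\qquad\text{for all }\nu\in\mathcal Q .$$
We always have $\operatorname{Var}_T(\nu)\le4d\,\nu(T)$, so we may assume $K\le\sqrt d$.

If $\nu$ is not wide, Lemma 7 applies because $T\subseteq S$. If it is wide with second moment at most $d^9$, Lemma 11 gives $\operatorname{Var}_T(\nu)\le4$.

Suppose finally that the second moment exceeds $d^9$, and let $\Sigma$ be the covariance of $\nu$. We show that $\nu(T)\le4/d$.

- If $\operatorname{tr}\Sigma\le d^4$, the mean has norm at least $d^4$, and Chebyshev's inequality applies.
- If $\operatorname{tr}\Sigma>d^4$ and $\nu$ is log-concave, some one-dimensional marginal has variance above $d^3$. Fact 1 gives $\nu(T)\le4\sqrt d\cdot d^{-3/2}$.
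- If $\operatorname{tr}\Sigma>d^4$ and $\nu$ is $K$-round, then $K^2s^2d>d^4$, so $s>d$. Hence $\nu(T)^2\le\Pr(|Z-Z'|\le4/\sqrt d)\le e^{-cd}$.

In each case $\operatorname{Var}_T(\nu)\le16$, which completes the proof. ∎

**Remark 12** (Randomized step sizes). Theorem 1 also holds when $q_x$ is any mixture of $K$-round laws in $\mathcal Q$ satisfying $|\Psi(0)-x|\le Ks\sqrt d$ for $x\in T$. Assume $K\le\sqrt d$ as above. Each component then has $\nu(T)\le4/d$ or $s^2d<\tau_0$, so $\int_T|y-x|^2d\nu\le\max\{64,4K^2\tau_0\}\le D$. Thus (4) holds with $a(x)=x$, and the proof of Proposition 3 applies unchanged. Taking $K=3$ covers reversible versions of MALA with random step sizes at most 1, such as that of Qin (2026).

## E Proof of Theorem 2

Shrink $I$ so that $|v^{(j)}|\ge c$ on it. For one coordinate, let
$$J(x,y)=\rho(x)\,\mathcal N\big(y;m(x),\sigma(x)^2\big),\qquad J^\top(x,y)=J(y,x).$$

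**Lemma 13.** *For $h\le h_0$, we have $\iint(\sqrt J-\sqrt{J^\top})^2\ge ch^j$.*

*Proof.* Put $s=\sqrt h$ and $\Omega=[-\Lambda,\Lambda]$, and take $x_0$ with $x_0+s\Omega\subseteq I$. For $u,z\in\Omega$, write
$$L(u,z):=\log\big(sJ(x_0+su,x_0+sz)\big)=\alpha(u)+b(u)(z-u)-\tfrac12r(u)(z-u)^2 .$$
At $x=x_0+su$, we have $r=h/\sigma(x)^2$ and $b/r=(m(x)-x)/s$. Thus $\Lambda^{-2}\le r\le\Lambda^2$ and $|b|\le\Lambda r$. The normalization of the Gaussian gives
$$U(u):=-v(x_0+su)-\tfrac12\log2\pi=\alpha+\frac{b^2}{2r}-\tfrac12\log r .\tag{7}$$
In particular, $\alpha$ and $L$ are uniformly bounded.

Let $\delta=\|L-L^\top\|_{L^2(\Omega^2)}$. The square $(x_0+s\Omega)^2$ contributes at least $cs\delta^2$ to the integral in the lemma, and there are at least $c/s$ disjoint such squares. It therefore suffices to prove $\delta\ge cs^j$ uniformly. Suppose instead that there is a sequence of choices of $(s,x_0,m,\sigma)$ with $s\to0$ and $\delta=o(s^j)$.

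*Step 1: $L$ is close to a symmetric biquadratic polynomial.* Let $\Pi$ be the orthogonal projection onto functions that are polynomials of degree at most 2 in $u$. Since $\Pi L^\top=L^\top$, we have $\|L-\Pi L\|\le\delta$. The function $\Pi L$ has degree at most 2 in each variable, and its symmetrization $\bar L$ satisfies $\|L-\bar L\|\le2\delta$.

Put $Q(u)=\bar L(u,u)$, which has degree at most 4. For some constant $r_0$,
$$\bar L(u,z)=Q(u)+\tfrac12Q'(u)(z-u)-\tfrac12\bar r(u)(z-u)^2,\qquad\bar r=r_0-Q''/6 .$$
This identity is checked directly on the basis $1,\ u+z,\ uz,\ u^2+z^2,\ uz(u+z),\ u^2z^2$. Comparing coefficients of $z-u$ gives, in $L^2(\Omega)$,
$$\|\alpha-Q\|+\|b-Q'/2\|+\|r-\bar r\|\le C\delta .\tag{8}$$

Hence $Q$ and $r_0$ stay bounded. Pass to a subsequence along which they converge, with $Q\to Q_*$ and $\bar r\to r_*$. By (8), $r_*\ge\Lambda^{-2}$ and $|Q_*'|\le2\Lambda r_*$ on $\Omega$. So $\bar r$ is eventually bounded away from zero, and (7) and (8) imply
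$$\Big\|U-Q-\frac{(Q')^2}{8\bar r}+\tfrac12\log\bar r\Big\|\le C\delta .\tag{9}$$

*Step 2: $Q'\to0$.* The oscillation of $U$ is $O(s)$, so $Q_*+(Q_*')^2/(8r_*)-\frac12\log r_*$ is constant. It follows that $r_*'/r_*$ is the derivative of a rational function and has no nonzero residues. The polynomial $r_*$ therefore has no complex roots and is constant.

Differentiating now gives $Q_*'\,(1+Q_*''/(4r_*))=0$. If $Q_*''=-4r_*$, then $Q_*'$ varies by $8\Lambda r_*$ over $\Omega$, contradicting $|Q_*'|\le2\Lambda r_*$. Hence $Q_*'=0$ and $r_0\to r_*>0$.

*Step 3: the nonlinear terms are of higher order.* Put
$$q_i=\max_{i\le n\le4}\sup_\Omega|Q^{(n)}|,\qquad\text{so that }q_3\le q_2\le q_1\to0 .$$
Equation (9) states that, up to an additive constant and an $L^2$ error $O(\delta)$,
$$U=Q+\frac{Q''}{12r_0}+N,\qquad N=\Phi(Q',Q''),\tag{10}$$
where
$$\Phi(y,t)=\frac{y^2}{8(r_0-t/6)}-\frac12\log\Big(1-\frac t{6r_0}\Big)-\frac t{12r_0}.$$
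The gradient of $\Phi$ vanishes at the origin, and its derivatives through order five are uniformly bounded nearby. The chain rule, together with $Q^{(5)}=0$, gives
$$|N''|\le Cq_1q_2,\qquad|N'''|\le C(q_2^3+q_1q_3),\qquad|N^{(5)}|\le C(q_2^5+q_2^2q_3+q_3^2).\tag{11}$$

Let $\|f\|_{(i)}$ be the $L^2(\Omega)$ distance from $f$ to the polynomials of degree less than $i$. Taylor's theorem gives $\|f\|_{(i)}\le C\sup|f^{(i)}|$. On polynomials of degree at most 4, the map $Q\mapsto Q+Q''/(12r_0)$ preserves degree and has a uniformly bounded inverse. Therefore (10) implies
$$q_i\le C\big(s^i+\delta+\sup|N^{(i)}|\big),\qquad i=2,3 .$$
Using (11), $q_1\to0$ and $\delta=o(s^3)$, we get first $q_2=O(s^2)$ and then $q_3=O(s^3)$.

If $j=5$, then $\sup|N^{(5)}|=O(s^6)$, and (10) gives $\|U\|_{(5)}\le C(\delta+s^6)=o(s^5)$. If $j=3$, then $r$ is constant, so (8) gives $q_3\le C\delta$. In that case (10) and (11) give $\|U\|_{(3)}\le C(\delta+s^6)=o(s^3)$.

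*Step 4: contradiction.* Fix a smooth probability density $\omega$ supported in the interior of $\Omega$. The derivative $U^{(j)}$ has constant sign and absolute value at least $cs^j$. Integration by parts gives
$$cs^j\le\Big|\int U^{(j)}\omega\Big|=\Big|\int U\omega^{(j)}\Big|\le C\|U\|_{(j)},$$
because $\omega^{(j)}$ is orthogonal to polynomials of degree less than $j$. This contradicts Step 3. ∎

*Proof of Theorem 2.* Let $J_i$ be the density $J$ for coordinate $i$. In stationarity, accepted moves have density
$$\min\Big\{\prod_iJ_i,\ \prod_iJ_i^\top\Big\}\le\prod_i\sqrt{J_iJ_i^\top}.$$
By Lemma 13, each factor integrates to at most $e^{-ch^j}$. This proves the first assertion.

For the second, fix a nonzero 1-Lipschitz function $\varphi$ supported in $I$. Its variance under $\rho$ is a positive constant. Symmetry, Cauchy–Schwarz and Assumption 2 give
$$\iint(\varphi(x)-\varphi(y))^2\sqrt{J_1J_1^\top}\le2\Big(\iint_{x\in I}|x-y|^4J_1\Big)^{1/2}\le Ch .$$
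Testing the spectral gap with $\varphi(x_1)$ yields
$$\operatorname{gap}(P)\le Ch\,e^{-c(d-1)h^j}\le Cd^{-1/j}.\qquad∎$$
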